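\documentclass{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumerate,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\polylog}{polylog}

\title{Classification of i.i.d.\ data with an exponential quantum speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is judged by how often it predicts the label of a fresh sample. The known hardness results for classifiers based on quantum linear algebra concern a different task, that of reproducing the classifier's output on a chosen input. They leave room for some other classical method to be just as accurate. In this work we prove an exponential speedup for accuracy itself. The classifier is assembled from parts of the quantum Slow Feature Analysis pipeline of Kerenidis and Luongo, with whitening moved in front of the polynomial expansion. We construct distributions of sparse unit vectors on which, given $n$ independent samples in QRAM, it attains test accuracy $1-o(1)$ in time $\polylog(n)$. Every classical predictor with access to the same memory must read $n/\polylog(n)$ training points to reach accuracy $51\%$. This bound is unconditional and optimal up to logarithmic factors. The proof also gives a problem that one clean qubit solves exactly with $O_\epsilon(1)$ queries and that requires $N^{1-\epsilon}$ adaptive classical queries. The previous adaptive bound was $\Omega(N^{1/4})$.
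\end{abstract}

\section{Introduction}

Kerenidis and Luongo \cite{KL20} asked whether a computer with quantum access to a dataset can classify accurately and much faster than a classical one. They combined a polynomial expansion, quantum Slow Feature Analysis (QSFA) and a Frobenius distance rule, and reported $98.5\%$ test accuracy in simulations on MNIST. Their experiment suggests a precise question. Suppose that the training set and the test point are drawn independently from one distribution. Can a classifier of this kind reach, in polylogarithmic time, an accuracy that \emph{no} comparably fast classical method can reach?

Our main result (Theorem~\ref{thm:main}) is that it can, with essentially the largest possible gap. On the distributions that we construct, the quantum classifier is almost always right and takes time $\polylog(n)$. A classical predictor that reads $n/\polylog(n)$ of the $n$ training points does little better than a coin toss. The quantum rule is a general-purpose one and uses no knowledge of the construction.

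The first ingredient is a change in the pipeline. We whiten first, expand to degree two afterwards, and omit the projection on the slow features. The resulting rule has a short quantum implementation: express the test point as a combination of training points, measure the index of a training point, and read its label.

The second ingredient, and the main technical one, is a \emph{lock} (Theorem~\ref{thm:lock}). It writes any table of $N$ signs as a short circuit that acts correctly on every input state and has no ancillas. A classical algorithm that reads almost $N$ entries of the circuit's description learns almost nothing about the table. The lock is built by repeatedly amplifying a known gadget whose security is only $N^{1/4}$.

We use a standard QRAM data structure \cite{KP17}. It stores the labels $y_i\in\{\pm1\}$ and the matrix $X\in\R^{n\times d}$ with rows $x_i$. For every row and column it also stores a binary tree of partial sums of the absolute values of the entries. Our classical model is more generous. A \emph{classical predictor} is given the test vector, all training labels and all the numbers $|X_{ij}|$ for free. It may be randomized, adaptive and computationally unbounded, and one \emph{query} returns an entire row of $X$. One query therefore suffices to read any cell of the QRAM. It also simulates one operation of length-squared sample-and-query access to $X$, to $X^T$, or to the matrix of either class.

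\paragraph{Previous work}
Following Tang \cite{Tan19}, quantum algorithms for low-rank data have been dequantized, including those for discriminant analysis \cite{CGL20} and SFA \cite{CXB20}. For sparse matrices of high rank, inversion is BQP-complete \cite{HHL09}, and entries of matrix functions give exponential query separations \cite{MS24}. Zhao et al.\ \cite{ZZN26} prove an exponential advantage in memory for classification from a stream. The required output there is the decision of the least-squares rule on given test vectors. These results show that a particular quantity is hard to compute, which does not imply that the label of a typical point is hard to predict. A separation in test accuracy was proved by Liu, Arunachalam and Temme \cite{LAT21}, assuming that discrete logarithms are hard and using a kernel designed for that problem. We know of no earlier unconditional separation in test accuracy for a general-purpose QRAM classifier.

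There are two reasons why the familiar linear classifiers do not give one. First, the running time of QSFA contains the ratio between the Frobenius norms of the whitened data $Z$ and of its projection on $K-1$ slow features, where $K$ is the number of classes. Since $Z^TZ=I$, this ratio equals $\sqrt{d/(K-1)}$. Second, suppose that a classifier decides by estimating an overlap $\braket{w|x}$ to precision $\gamma$, as in \cite{RML14}. For unit vectors, minimizing the empirical ramp loss on $r$ samples gives expected test error at most
\[
\inf_{\norm{w}\le1}\Pr[\,y\langle w,x\rangle<\gamma\,]+O\big(1/(\gamma\sqrt r)\big)
\]
by the margin bound of \cite{BM02}. So $O(1/\gamma^2)$ classical queries match the accuracy of such a classifier to within a small constant, however hard $w$ is to compute. The same holds after any fixed feature map.

The lock is related to the one-clean-qubit model DQC1 \cite{KL98}. For general quantum algorithms, separations of $O_\epsilon(1)$ versus $N^{1-\epsilon}$ queries are known \cite{BS21,SSW21}. A corresponding bound for DQC1 was conjectured in \cite{JLS26}. Zhang and Shao \cite{ZS26} prove one against nonadaptive algorithms, and prove $\Omega(N^{1/4})$ against adaptive ones. Our basic gadget is a variant of the hidden-subspace construction of Shepherd \cite{She10}, in the form used in \cite{ZS26}. The amplification uses expander masks, as in Siegel's hash functions \cite{Sie04}, and an amortized simulation in the spirit of \cite{GLSS19}. We turn circuits into linear constraints by the usual clock construction, as in \cite{HHL09}.

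\paragraph{Classical whitening and quadratic classification}
Let $X$ have rank $d$, and put
\[
B=\sum_i x_ix_i^T,\qquad \Delta=\sum_i y_ix_ix_i^T .
\]
Whitening maps $x_i$ to $z_i=B^{-1/2}x_i$ and a test vector $x\ne0$ to $z=B^{-1/2}x$. After the expansion $z\mapsto z\otimes z$, the squared Frobenius distance from the test point to the class $k\in\{\pm1\}$ is
\[
\sum_{i:y_i=k}\norm{z_i\otimes z_i-z\otimes z}^2
=\sum_{i:y_i=k}\big(\norm{z_i}^4+\norm{z}^4\big)-2\sum_{i:y_i=k}\langle z_i,z\rangle^2 .
\]
We keep the cross term and predict the class for which it is larger. Thus the prediction is the sign of the \emph{score}
\begin{equation}\label{eq:score}
s(x)=\frac{\sum_i y_i\langle z_i,z\rangle^2}{\sum_i\langle z_i,z\rangle^2}
=\frac{x^TB^{-1}\Delta B^{-1}x}{x^TB^{-1}x}\in[-1,1].
\end{equation}
Rules of this type are old. The numerator is diagonalized by the generalized eigenproblem $\Delta w=\lambda Bw$, which is the transform of Fukunaga and Koontz \cite{FK70}. The numbers $\langle z_i,z\rangle$ are the unregularized coefficients of collaborative representation \cite{ZYF11}. Classifiers based on state discrimination \cite{Gam08,GFP21} are also close relatives.

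\paragraph{Quantum algorithms for linear algebra}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\tilde O$ hides logarithmic factors. Let $\kappa(X)$ be the condition number of $X$, and let
\[
\nu(X)=\Big(\max_i\sum_j|X_{ij}|\cdot\max_j\sum_i|X_{ij}|\Big)^{1/2},\qquad \mu(X)=\nu(X)/\norm{X}\ge1 .
\]

\begin{theorem}[Pseudoinverse \cite{KP17,CGJ19,GSLW19}]\label{thm:inv}
Let $X$ be stored in QRAM, let $\chi\ge2$, and suppose that the nonzero singular values of $A=X^T/\nu(X)$ are at least $1/\chi$. In time $\tilde O(\chi)\polylog(1/\epsilon)$ one can apply a unitary that contains, as a flagged block, a matrix within $\epsilon$ of $A^+/(2\chi)$.
\end{theorem}

\section{Quantum whitened quadratic classifier}

The vector $h=(X^T)^+x=XB^{-1}x$ has entries $h_i=\langle z_i,z\rangle$. If we measure the state $\ket h$ and look up the label of the outcome, we obtain a random sign with mean $s(x)$. The Born rule therefore carries out the quadratic expansion, and no projection on a small subspace is needed.

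\begin{theorem}[Quantum classifier]\label{thm:alg}
Let $X$, the labels and $x$ be stored in QRAM. Suppose that $X$ has rank $d$, and that $\mu(X)\le\mu$, $\kappa(X)\le\kappa$ and $|s(x)|\ge\gamma$. There is a quantum algorithm that outputs $\sgn s(x)$ with probability at least $1-\delta$ in time $\tilde O\big((\mu\kappa/\gamma)^2\log(1/\delta)\big)$.
\end{theorem}

This is a direct application of Theorem~\ref{thm:inv}. The algorithm and its analysis are in Appendix~\ref{app:alg}.

\section{Locked circuits}

Let $N=2^m$ and identify $[N]$ with $\F_2^m$. A \emph{table} is a function $T:[N]\to\{\pm1\}$, and $D_T$ is the diagonal matrix with these entries. A \emph{gate} is an $N\times N$ permutation matrix or a Hadamard transform on one of the $m$ bits. A \emph{word} is a formal product of fixed gates and of symbols that stand for the diagonal matrices of tables.

\begin{theorem}[Lock]\label{thm:lock}
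Let $r\ge1$ and $2\le t\le m/17$ be integers. There are words $\omega_1,\dots,\omega_r$ and a randomized encoding of any $r$ tables $T_1,\dots,T_r$ as a list $\mathbf E$ of tables, with the following properties.
\begin{enumerate}[(i)]
\item The identity $\omega_j(\mathbf E)=D_{T_j}$ always holds, for every $j$.
\item Each word has $(m/t)^{O(1)}$ table symbols and $m\,(m/t)^{O(1)}$ gates.
\item For every classical algorithm that reads at most $2^{-17t}N$ entries of $\mathbf E$, the output distributions for any two choices of $(T_1,\dots,T_r)$ are within total variation distance $68\cdot2^{-t}$.
\end{enumerate}
\end{theorem}

One round of the construction masks each table with a few random bits per entry. Each mask bit is shared by $W$ entries, and it is hidden in a gadget that uses the span of those same $W$ basis states as its workspace. The round multiplies the classical cost by a power of $W$, and multiplies the number of table symbols by only a constant. We then apply the next round to the tables just produced. The proof is in Appendix~\ref{app:lock}.

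In the DQC1 query model of \cite{JLS26,ZS26}, one clean qubit controls a product $U$ of fixed unitaries and oracles $D_E$, acting on $m$ maximally mixed qubits. The acceptance probability is $\frac12+\operatorname{Re}\Tr(U)/(2N)$.

\begin{corollary}[One clean qubit]
For every fixed $0<\epsilon<1$ and all large $m$, there is a promise problem on $(2/\epsilon)^{O(1)}$ tables that DQC1 solves with certainty using $(2/\epsilon)^{O(1)}$ queries, and that requires $N^{1-\epsilon}$ adaptive randomized queries. With $\polylog(N)$ tables and quantum queries, the classical bound becomes $\Omega(N)$.
\end{corollary}

\begin{proof}
Lock the constant table $+1$ or the constant table $-1$. The word evaluates to $I$ or to $-I$. Take $t=\lfloor\epsilon m/17\rfloor$ for the first claim and $t=8$ for the second.
\end{proof}

Our words contain fixed permutations and our exponents are not sharp, so the corollary does not settle the specific conjectures on cyclic Forrelation in \cite{JLS26,ZS26}.

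We will need to lock a permutation $\pi$ of $[N]$. By the theorem of Bene\v s \cite{Ben65}, there are bit positions $p_1,\dots,p_{2m-1}$ such that every $\pi$ is a product of $2m-1$ stages. Stage $j$ flips bit $p_j$ when some Boolean function $c_j$ of the other bits equals one. This stage is $H_{p_j}D_{T_j}H_{p_j}$ with $T_j(w)=(-1)^{w_{p_j}c_j(w)}$. Apply Theorem~\ref{thm:lock} to these tables with $t=\lceil\log_2m\rceil$. We obtain orthogonal matrices $U_1,\dots,U_L$ such that
\begin{equation}\label{eq:wire}
U_L\cdots U_1e_w=e_{\pi(w)}\quad\text{for all }w\in[N],\qquad m\le L\le m^{O(1)} .
\end{equation}
Each $U_\ell$ has at most two nonzero entries in each row and column. Neither $L$ nor the absolute values of these entries depend on $\pi$ or $\mathbf E$. Each column of $U_\ell$ is determined by at most one entry of $\mathbf E$.

\section{The separation}

\begin{theorem}[Exponential speedup in test accuracy]\label{thm:main}
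There is an absolute constant $C$ such that, for infinitely many $n$, there are a dimension $n/\log^Cn\le d\le n$ and a finite family $\mathcal F$ of distributions of labelled unit vectors in $\R^d$ with the following properties. Draw $n$ training examples and a test example $(x,y)$ independently from $\mathcal D\in\mathcal F$.
\begin{enumerate}[(i)]
\item For every $\mathcal D\in\mathcal F$, with probability at least $1-C/\log n$, the test vector and every row and column of $X$ have at most $\log^Cn$ nonzero entries, $X$ has rank $d$, and
\[
\kappa(X)\le\log^Cn,\qquad \mu(X)\le\log^Cn,\qquad y\,s(x)\ge\log^{-C}n .
\]
Hence the quantum classifier predicts $y$ with probability $1-O(1/\log n)$ in time $\polylog(n)$.
\item There is a prior on $\mathcal F$ under which every classical predictor that makes at most $n/\log^Cn$ queries predicts $y$ with probability at most $\frac12+C/\log n$.
\end{enumerate}
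\end{theorem}

The obstacle to such a theorem is that the training set contains many labelled points that resemble the test point. We divide the typical points into $N$ blocks. In each block the label is the sign of a bilinear form with $b^2$ random coefficients, which we call a \emph{key}. A block receives far fewer than $b^2$ training labels, so these say almost nothing about a new label. A few rare training points spell out the keys, $b$ coefficients at a time, but in blocks that have been shuffled by a secret permutation. Other rare points describe a locked circuit for this permutation. Whitening runs the circuit and carries the test point to its key.

This is also why the circuit must avoid clean ancillas. Each ancilla would double the number of points needed to describe the circuit, and with it the number of labelled points in every block.

\paragraph*{The dataset.}
Let $m$ be large, take $L$ from \eqref{eq:wire}, and set
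\[
\Lambda=4mL^3,\quad \theta=\Lambda^{-4},\quad \rho=\Lambda^{18},\quad b=\Lambda^{20}+1,\quad p=1-\tfrac1m-\theta,
\]
\[
d_0=2bN,\qquad d=(L+1)d_0,\qquad n=\rho\, d_0 .
\]
Then $4m^4\le\Lambda\le m^{O(1)}$, the number $b$ is odd, and $\log n=\Theta(m)$. Write $\R^d=\R^{L+1}\otimes\R^N\otimes\R^{2b}$. The \emph{block} $(\ell,w)$ is the subspace $\ket\ell\otimes e_w\otimes\R^{2b}$, for $0\le\ell\le L$ and $w\in[N]$.

A distribution is specified by a permutation $\pi$, a lock $\mathbf E$ for $\pi$, and keys $G_w\in\{\pm1\}^{b\times b}$ for $w\in[N]$. A sample has one of three types. Within each type, all choices are uniform and independent.
\begin{itemize}
\item \emph{Ordinary}, with probability $p$. Choose $w\in[N]$ and $u,v\in\{\pm1\}^b$, and put
\[
x=\tfrac1{\sqrt{2b}}\ket0\otimes e_w\otimes(u,v),\qquad y=\sgn\big(u^TG_{\pi(w)}v\big).
\]
The bilinear form is nonzero because $b$ is odd.
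\item \emph{Link}, with probability $1/m$. Choose $\ell\in\{1,\dots,L\}$, $w\in[N]$, $c\in[2b]$ and $y\in\{\pm1\}$, and put
\[
x=\tfrac1{\sqrt2}\big(\ket{\ell-1}\otimes e_w-\ket\ell\otimes U_\ell e_w\big)\otimes e_c .
\]
\item \emph{Key}, with probability $\theta$. Choose $w\in[N]$, $j\in[b]$ and $y\in\{\pm1\}$, and put
\[
x=\tfrac1{\sqrt2}\ket L\otimes e_w\otimes\big(e_j,\;y\,G_w^Te_j/\sqrt b\big).
\]
\end{itemize}
Call the keys \emph{regular} if
\begin{equation}\label{eq:regular}
\max_w\norm{G_w}\le8\sqrt b\qquad\text{and}\qquad\Pr_{w,u,v}\big[\,|u^TG_wv|\le b/m\,\big]\le3/m .
\end{equation}
The family $\mathcal F$ consists of the distributions with regular keys. The prior chooses $\pi$ uniformly, locks it, and independently chooses uniform keys conditioned on being regular.

\paragraph*{Analysis of accuracy.}
The next two statements are proved in Appendices~\ref{app:acc} and~\ref{app:lower}.

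\begin{proposition}\label{prop:acc}
For every $\mathcal D\in\mathcal F$, with probability $1-O(1/m)$, the matrix $X$ has rank $d$, $\kappa(X)\le\sqrt{6\Lambda}$, and $y\,s(x)\ge\theta/(4m\Lambda\sqrt b)$.
\end{proposition}

\begin{proposition}\label{prop:lower}
Under the prior, a classical predictor that makes at most $N/(2m)^{17}$ queries is correct with probability at most $\frac12+O(1/m)$.
\end{proposition}

\paragraph*{Running time estimation.}
Every sample has at most $2b$ nonzero entries, so the test vector can be loaded in time $\polylog(n)$. Within each type, a fixed coordinate is nonzero with probability at most $1/N$. A column of $X$ therefore has at most $n/N=2b\rho$ nonzero entries in expectation. By the Chernoff bound, all columns have at most $4b\rho$, except with probability $d\,e^{-2b\rho/3}=o(1/m)$. The entries have modulus at most one and $\norm X\ge1$, so in that case $\mu(X)\le(8b^2\rho)^{1/2}$.

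The numbers $\Lambda,1/\theta,\rho,b$ and $n/N$ are all $m^{O(1)}$. Proposition~\ref{prop:acc} and Theorem~\ref{thm:alg} with $\delta=1/m$ now give part (i) of Theorem~\ref{thm:main}, and Proposition~\ref{prop:lower} gives part (ii). \qed

\section{Discussion}

Whitening and a quadratic expansion are enough for an exponential quantum advantage, as measured by accuracy on fresh samples. No dequantization can match the accuracy of the rule \eqref{eq:score} in time polynomial in $\mu$, $\kappa$, $1/\gamma$ and $\log n$, even if it is free to use a different classifier. The margin bound in the introduction does not interfere. Our margin is large relative to the operator norm of $B^{-1}\Delta B^{-1}$, whereas that bound would need it to be large relative to the Frobenius norm.

The result has limits. The distributions are artificial and the constant $C$ is very large, so nothing follows about MNIST. As in \cite{KL20}, the time to load the QRAM is not counted. The lower bound tolerates local preprocessing: if each extra memory cell can be computed with $k$ queries, the bound is divided by $k$. This covers the entries of the covariance matrices and class centroids, with $k=\polylog(n)$. It does not cover a classical machine that may first process the whole training set in an arbitrary way. Such a machine can solve the task, and the theorem says that, up to logarithmic factors, it cannot avoid reading the whole set.

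It remains open whether the original linear rule of SFA has some other quantum implementation with an exponential advantage in test accuracy on sparse data.

\appendix

\section{Quantum whitened quadratic classifier}\label{app:alg}

\begin{algorithm}[H]
\caption{Quantum whitened quadratic classifier}
\begin{algorithmic}[1]
\Require $X$, the labels and $x$ in QRAM; parameters $\mu,\kappa,\gamma,\delta$.
\Ensure $\sgn s(x)$, with probability at least $1-\delta$.
\For{$O(\gamma^{-2}\log(1/\delta))$ rounds}
\State Prepare $\ket x$ and apply Theorem~\ref{thm:inv} with $\chi=2\mu\kappa$ and $\epsilon=\gamma/(100\chi)$.
\State Amplify the flagged block and measure a row index $i$.
\State Record $y_i$.
\EndFor
\State Output the majority of the recorded labels.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The matrix $A=X^T/\nu(X)$ has $d$ singular values, all in $[1/\chi,1]$. Hence $A^+\ket x/(2\chi)$ is a multiple of $\ket h$ with norm at least $1/(2\chi)$. The flagged state that is actually prepared is within $4\chi\epsilon=\gamma/25$ of $\ket h$. Amplitude amplification produces it, with failure probability at most $\gamma/10$, from $\tilde O(\chi)$ calls that each take time $\tilde O(\chi)$. Each recorded label then has mean within $\gamma/2$ of $s(x)$, and Hoeffding's inequality finishes the proof.
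\end{proof}

\section{Construction of the lock}\label{app:lock}

In this appendix a query reads one entry of one table. We assume that queries are never repeated. Let $W=2^a$, where $a$ is a multiple of $8$ and $16\le a\le m/2$.

\paragraph*{Hiding one bit.}
Choose uniformly a subspace $K\subset\F_2^a$ of dimension $a/2$ and a vector $z\notin K$, and let $V=K+\{0,z\}$. Choose $f_0,g:\F_2^a\to\{\pm1\}$ independently and uniformly, subject to two conditions:
\begin{itemize}
\item $f_0$ is constant on the cosets of $K^\perp$;
\item $g$ is constant on the cosets of $K$, and $g(v+z)=-g(v)$ for all $v$.
\end{itemize}
The \emph{gadget} for a bit $\beta\in\F_2$ is the pair $(f,g)$, where $f(v)=(-1)^{\beta\,z\cdot v}f_0(v)$.

\begin{lemma}\label{lem:gadget}
\begin{enumerate}[(i)]
\item $(H^{\otimes a}D_fH^{\otimes a}D_g)^2=(-1)^\beta I$.
\item Let any number of bits be encoded by independent gadgets. There is a simulator that answers adaptive queries to the gadgets with exactly the right distribution. For any values of the bits and any algorithm that makes at most $q$ queries, it reads at most $4qW^{-1/4}$ of the bits in expectation.
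\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Fourier transform of $f$ is supported on $K+\beta z$. So $\Phi=H^{\otimes a}D_fH^{\otimes a}$ is a linear combination of translations by elements of this coset. Each such translation multiplies $g$ by $(-1)^\beta$. Hence $D_g\Phi D_g=(-1)^\beta\Phi$, and $\Phi^2=I$ gives the claim.

(ii) The simulator draws $K,z,g$ for each gadget itself. At the first query $v$ to $f$ in a coset of $K^\perp$, it answers with a fresh sign. At a later query $v'$ in that coset, it reads $\beta$ and answers $(-1)^{\beta\,z\cdot(v+v')}f(v)$. This is the correct distribution.

Call a pair of queries to one gadget a \emph{collision} if both are to $f$ and differ by an element of $K^\perp$, or both are to $g$ and differ by an element of $V$. A bit is read only if its gadget has a collision. The subspaces $K^\perp$ and $V$ are uniform, of dimensions $a/2$ and $a/2+1$. So a fixed pair collides with probability at most $2/\sqrt W$.

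Let $r=W^{1/4}/2$. At most $q/r=2qW^{-1/4}$ gadgets receive more than $r$ queries. Now consider a new query to a gadget that has had $j<r$ queries and no collision. Condition on this, on the algorithm's coins, and on all answers so far. The gadgets are independent, and for every $(K,z)$ with no collision the $j$ earlier answers have the same probability $2^{-j}$. Thus $(K,z)$ has its prior law conditioned on the absence of a collision among $j$ fixed queries. That event has prior probability at least $1-r^2/\sqrt W=3/4$. The new query therefore causes a collision with probability at most
\[
\frac43\cdot\frac{2r}{\sqrt W}=\frac43W^{-1/4}.
\]
Summing over the queries, the expected number of gadgets with a collision is at most $(2+\frac43)qW^{-1/4}$.
\end{proof}

\paragraph*{Sharing the masks.}
For a permutation $\sigma_i$ of $\F_2^m$, let $h_i(w)$ denote the first $m-a$ bits of $\sigma_i(w)$.

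\begin{lemma}\label{lem:expander}
There are permutations $\sigma_1,\dots,\sigma_{16}$ with the following property. For every $I\subset[N]$ with $|I|\le N/W^2$, at least $8|I|$ pairs $(i,u)$ satisfy $h_i(w)=u$ for exactly one $w\in I$.
\end{lemma}

\begin{proof}
Choose the permutations independently and uniformly. Fix $I$ of size $s\ge1$, and reveal the $16s$ values $\sigma_i(w)$, $w\in I$, one at a time. Call a step a repeat if its pair $(i,h_i(w))$ has appeared before. If $j<s$ values of $\sigma_i$ are known, the next is a repeat with probability at most
\[
\frac{j(W-1)}{N-j}\le\frac{sW}{N}\le\sqrt{s/N}.
\]
If there are at most $4s$ repeats, at least $16s-2\cdot4s=8s$ pairs appear exactly once. The probability of $4s$ or more repeats is at most $2^{16s}(s/N)^{2s}$. A union bound over $I$ gives failure probability at most
\[
\sum_{1\le s\le N/W^2}(eN/s)^s\,2^{16s}(s/N)^{2s}\le\sum_{s\ge1}\big(2^{16}e/W^2\big)^s<1 .\qedhere
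\]
\end{proof}

\paragraph*{One round.}
Fix these permutations, and let $P_ie_w=e_{\sigma_i(w)}$. To encode a table $T$, choose independent uniform bits $\beta_{i,u}$ for $i\le16$ and $u\in\F_2^{m-a}$. Store the masked table
\[
T'(w)=T(w)\,(-1)^{\sum_i\beta_{i,h_i(w)}} .
\]
Also store tables $f_i,g_i$, $i\le16$, such that the pairs $(f_i(u,\cdot),g_i(u,\cdot))$ are independent gadgets for the bits $\beta_{i,u}$. Let $\mathsf H$ be the Hadamard transform on the last $a$ bits. By Lemma~\ref{lem:gadget}(i),
\begin{equation}\label{eq:round}
D_T=D_{T'}\prod_{i=1}^{16}P_i^T\big(\mathsf HD_{f_i}\mathsf HD_{g_i}\big)^2P_i .
\end{equation}
This word has $65$ table symbols and $O(m)$ gates. A \emph{round of width $W$} encodes every table of a list in this way, independently.

\begin{lemma}\label{lem:round}
Suppose that an algorithm makes at most $q\le N/W^2$ queries to the output of a round. There is a simulator that queries only the input of the round and, for every input, has the same output distribution and makes at most $qW^{-1/4}$ queries in expectation.
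\end{lemma}

\begin{proof}
First apply Lemma~\ref{lem:gadget}(ii). This gives an algorithm that reads a set $I$ of at most $q$ masked entries and a set $J$ of mask bits, with $\E|J|\le4qW^{-1/4}$.

Write the input tables additively as one vector $\tau$ over $\F_2$. The masked tables are then $\tau'=\tau+A\beta$, where $\beta$ is uniform and $A$ is block diagonal with one block for each table. Let $|\cdot|$ denote Hamming weight. Applying Lemma~\ref{lem:expander} in each block gives
\begin{equation}\label{eq:expand}
|A^T\lambda|\ge8|\lambda|\qquad\text{whenever }|\lambda|\le q .
\end{equation}
For fixed sets $I$ and $J$, define the subspace
\[
\mathcal L(I,J)=\{\lambda:\ \operatorname{supp}\lambda\subset I,\ \operatorname{supp}A^T\lambda\subset J\},
\]
and let $R(I,J)$ be the union of the supports of its elements. The vector $(\tau'_I,\beta_J)$ is an affine image of $\beta$. It is uniform on the solutions of
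\[
\lambda\cdot\tau'+(A^T\lambda)\cdot\beta=\lambda\cdot\tau\qquad\text{for all }\lambda\in\mathcal L(I,J).
\]
Its law thus depends only on the entries of $\tau$ in $R(I,J)$.

At each query, the simulator updates $I$ and $J$, reads $\tau$ on $R(I,J)$, and samples the new answer from this law conditioned on the earlier answers. This is exact for adaptive algorithms too: once the coins are fixed, conditioning on a history only prescribes the answers at fixed positions.

The set $R(I,J)$ grows with $I$ and $J$, so its final size is the number of entries read. By \eqref{eq:expand}, every element of $\mathcal L(I,J)$ has weight at most $|J|/8$. A uniform element has expected weight $|R(I,J)|/2$. Hence $|R(I,J)|\le|J|/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lock}]
Call an encoding \emph{$(Q,\eta)$-hiding} if every algorithm that makes fewer than $Q$ queries has output distributions within distance $\eta$ on any two inputs. The identity encoding is $(1,0)$-hiding.

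Suppose that we have a $(Q,\eta)$-hiding encoding with $Q=2^{-k}N$, for an integer $17t\le k\le m$. Put $j=\lfloor k/17\rfloor$, and apply a round of width $W=2^{8j}$ to its output. This width is allowed, since $16\le8j\le m/2$. Let $Q'=2^jQ$, and note that $Q'W^2\le N$.

By Lemma~\ref{lem:round}, an algorithm with fewer than $Q'$ queries to the new encoding has a simulator that makes at most $Q'2^{-2j}=2^{-j}Q$ queries to the old one in expectation. Stop the simulator just before its $Q$-th query. By Markov's inequality, this changes its output with probability at most $2^{-j}$ on each input. So the new encoding is $(Q',\eta+2^{1-j})$-hiding, and $k$ has been replaced by $k-j$.

Start with $k=m$ and repeat until $k<17t$. The final $Q$ exceeds $2^{-17t}N$. The values of $k$ strictly decrease, so each $j\ge t$ occurs at most $17$ times. The final $\eta$ is therefore at most $17\sum_{j\ge t}2^{1-j}=68\cdot2^{-t}$. This proves (iii).

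In each round, substitute \eqref{eq:round} for every table symbol in the current words. This gives (i). Since $k-j\le\frac{33}{34}k$, there are $O(\log(m/t))$ rounds. Each round replaces a symbol by $65$ symbols and $O(m)$ gates, which gives (ii).
\end{proof}

\section{Accuracy of the classifier}\label{app:acc}

We prove Proposition~\ref{prop:acc}. Fix $\mathcal D\in\mathcal F$, and define
\[
S=d_0\,\E[xx^T],\quad \Gamma=d_0\,\E[y\,xx^T],\quad \hat S=B/\rho,\quad\hat\Gamma=\Delta/\rho,\quad \hat F=\hat S^{-1}\hat\Gamma\hat S^{-1}.
\]
Then $\E\hat S=S$, $\E\hat\Gamma=\Gamma$, and $s(x)=x^T\hat Fx/x^T\hat S^{-1}x$. For a $d\times d$ matrix $Y$, let $[Y]_w$ be its $2b\times2b$ principal submatrix on the block $(0,w)$.

\paragraph*{Population moments.}
Let $\Upsilon=\sum_{\ell=0}^L\ket\ell\!\bra\ell\otimes U_\ell\cdots U_1\otimes I$, which is orthogonal. Summing over the ordinary and link samples shows that their contribution to $S$ is
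\[
S_0=\Upsilon(M\otimes I)\Upsilon^T,\qquad\text{where}\quad
\phi^TM\phi=p\,\phi_0^2+\frac1{2mL}\sum_{\ell=1}^L(\phi_\ell-\phi_{\ell-1})^2 .
\]
By Cauchy--Schwarz, $\phi_\ell^2\le(1/p+2mL\ell)\,\phi^TM\phi$. Summing over $\ell$ gives $\norm\phi^2\le\Lambda\,\phi^TM\phi$, so $S_0\succeq I/\Lambda$. Also, $M$ maps the all-ones vector to $p\ket0$. Therefore, for every $\xi\in\R^{2b}$,
\begin{equation}\label{eq:history}
S_0^{-1}\big(\ket0\otimes e_w\otimes\xi\big)=\frac1p\sum_{\ell=0}^L\ket\ell\otimes U_\ell\cdots U_1e_w\otimes\xi .
\end{equation}

The key samples contribute block diagonal matrices $S_{\rm key}$ to $S$ and $\Gamma_{\rm key}$ to $\Gamma$. They are supported on the blocks $(L,w)$, where they equal
\[
\theta\begin{pmatrix}I&0\\0&G_w^TG_w/b\end{pmatrix}
\qquad\text{and}\qquad
\frac\theta{\sqrt b}\begin{pmatrix}0&G_w\\G_w^T&0\end{pmatrix}
\]
respectively. By \eqref{eq:regular}, $\norm{S_{\rm key}}\le64\theta$ and $\norm{\Gamma_{\rm key}}\le8\theta$. In particular, $\norm S\le2$.

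The link samples contribute nothing to $\Gamma$. The ordinary samples contribute a block diagonal matrix $\Gamma_{\rm ord}$, with $[\Gamma_{\rm ord}]_w=p\,\E_\xi[y\,\xi\xi^T]$ for uniform $\xi=(u,v)$. The diagonal of $\E_\xi[y\,\xi\xi^T]$ is zero, since $y$ is balanced. Its other entries are the degree-two Fourier coefficients of $y$, each appearing twice. Parseval's identity gives $\norm{\Gamma_{\rm ord}}_F^2\le2N$.

Put $F_0=S_0^{-1}\Gamma_{\rm key}S_0^{-1}$. By \eqref{eq:wire} and \eqref{eq:history},
\begin{equation}\label{eq:signal}
[F_0]_w=\frac{\theta}{p^2\sqrt b}\begin{pmatrix}0&G_{\pi(w)}\\G_{\pi(w)}^T&0\end{pmatrix}.
\end{equation}
Thus $F_0$ labels every ordinary point correctly. It remains to compare $\hat F$ with $F_0$.

\paragraph*{Sampling error.}
We use the matrix Bernstein inequality \cite{Tro12}. If $Y_i$ are independent, centred, symmetric $d\times d$ matrices with $\norm{Y_i}\le R$ and $\norm{\sum_i\E Y_i^2}\le\sigma^2$, then
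\[
\Pr\Big[\Big\lVert\sum_iY_i\Big\rVert>\epsilon\Big]\le2d\exp\Big(-\frac{\epsilon^2}{2\sigma^2+2R\epsilon/3}\Big).
\]
Our samples are unit vectors, so for both $\hat S-S$ and $\hat\Gamma-\Gamma$ we can take $R=\sigma^2=2/\rho$. Hence the event
\[
\mathcal G=\big\{\norm{\hat S-S}\le\theta^2\ \text{ and }\ \norm{\hat\Gamma-\Gamma}\le\theta^2\big\}
\]
fails with probability at most $4d\,e^{-\Lambda^2/6}\le n^{-2}$.

On $\mathcal G$ we have $I/(2\Lambda)\preceq\hat S\preceq3I$, which gives the claims about rank and condition number. We also have $\norm{\hat S-S_0}\le65\theta$, and so $\norm{\hat S^{-1}-S_0^{-1}}\le130\Lambda^2\theta$. Write $\hat F-F_0=Y_1+Y_2$, where
\[
Y_1=\hat S^{-1}(\hat\Gamma-\Gamma)\hat S^{-1}+\hat S^{-1}\Gamma_{\rm key}\hat S^{-1}-F_0,
\qquad Y_2=\hat S^{-1}\Gamma_{\rm ord}\hat S^{-1}.
\]
Then $\norm{Y_1}=O(\Lambda^3\theta^2)=O(\theta/\Lambda)$ and $\norm{Y_2}_F^2\le32\Lambda^4N$. Since $b\theta^2/\Lambda^2\ge\Lambda^{10}$, on $\mathcal G$ we obtain
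\begin{equation}\label{eq:frob}
\frac1N\sum_w\norm{[\hat F-F_0]_w}_F^2\le4b\norm{Y_1}^2+64\Lambda^4=O\big(b\theta^2/\Lambda^2\big).
\end{equation}
We also need to bound the trace of $[\hat F]_w$. The operator norm is too crude for this, so we use a symmetry and a variance bound.

\begin{lemma}\label{lem:trace}
For each $w$, $\E\big[(\Tr[\hat F]_w)^2\,1_{\mathcal G}\big]=O(b\Lambda^3/\rho)$.
\end{lemma}

\begin{proof}
Let $\Pi$ project on the block $(0,w)$. Put $\zeta=\Tr(\Pi\hat F)$ if $\hat S\succeq I/(4\Lambda)$, and $\zeta=0$ otherwise. Since $-\hat S\preceq\hat\Gamma\preceq\hat S$, we have $\norm{\hat F}\le\norm{\hat S^{-1}}$. So $|\zeta|\le8b\Lambda$ always.

Let $J$ negate the last $b$ coordinates of every block. For each type of sample, the map $(x,y)\mapsto(Jx,-y)$ preserves the law of $(xx^T,y)$. Applied to all samples, it sends $\hat S$ to $J\hat SJ$ and $\hat F$ to $-J\hat FJ$. Hence $\E\zeta=0$.

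Let a subscript $-i$ indicate that sample $i$ has been deleted, with the factor $1/\rho$ unchanged. The Efron--Stein inequality \cite[Theorem 3.1]{BLM13} gives
\[
\E\zeta^2\le\E\sum_i(\zeta-\zeta_{-i})^2 .
\]
The complement of $\mathcal G$ contributes at most $n\,(16b\Lambda)^2\,n^{-2}$, which is exponentially small in $m$.

On $\mathcal G$ we have $\hat S_{-i}\succeq(\frac1{2\Lambda}-\frac1\rho)I\succeq I/(4\Lambda)$, so no truncation occurs. Put
\[
\bar x_i=x_i/\sqrt\rho,\qquad a_i=\hat S^{-1}\bar x_i,\qquad c_i=\hat F\bar x_i,\qquad \vartheta_i=(1-\bar x_i^Ta_i)^{-1}.
\]
Then $\norm{a_i},\norm{c_i}\le2\Lambda/\sqrt\rho$ and $|a_i^T\hat\Gamma a_i|\le\bar x_i^Ta_i\le\frac12$, so $\vartheta_i\le2$. The Sherman--Morrison formula gives $\hat S_{-i}^{-1}=\hat S^{-1}+\vartheta_ia_ia_i^T$ and $\hat S_{-i}^{-1}\bar x_i=\vartheta_ia_i$. Therefore
\[
\hat F_{-i}-\hat F=\vartheta_i(a_ic_i^T+c_ia_i^T)+\vartheta_i^2\big(a_i^T\hat\Gamma a_i-y_i\big)a_ia_i^T ,
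\]
and $|\zeta-\zeta_{-i}|\le20\Lambda\norm{\Pi a_i}/\sqrt\rho$. Finally, $\sum_i\norm{\Pi a_i}^2=\Tr(\Pi\hat S^{-1})\le4b\Lambda$. So on $\mathcal G$ the sum of squares is at most $1600\,b\Lambda^3/\rho$.
\end{proof}

\paragraph*{Testing.}
The test point is ordinary with probability $1-O(1/m)$. Condition on this, and let $w$ and $\xi=(u,v)$ be its random choices. For any fixed symmetric matrix $Y$,
\[
\E_\xi(\xi^TY\xi)^2\le(\Tr Y)^2+2\norm Y_F^2 .
\]
We have $\Tr[F_0]_w=0$ and $\Lambda^3/\rho\le\theta^2/\Lambda^2$. So \eqref{eq:frob} and Lemma~\ref{lem:trace} give
\[
\E\Big[\big(\xi^T[\hat F-F_0]_w\,\xi\big)^2\,1_{\mathcal G}\Big]=O\big(b\theta^2/\Lambda^2\big).
\]
By Markov's inequality, $\mathcal G$ holds and $|\xi^T[\hat F-F_0]_w\xi|\le\theta\sqrt b/m$, except with probability $O(m^2/\Lambda^2)$. By \eqref{eq:signal} and \eqref{eq:regular}, except with probability $3/m$,
\[
y\,\xi^T[F_0]_w\xi=\frac{2\theta}{p^2\sqrt b}\,|u^TG_{\pi(w)}v|\ge\frac{2\theta\sqrt b}m .
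\]
When both hold, $y\,x^T\hat Fx\ge\theta/(2m\sqrt b)$. Dividing by $x^T\hat S^{-1}x\le2\Lambda$ proves Proposition~\ref{prop:acc}. \qed

\section{The classical lower bound}\label{app:lower}

\paragraph*{Random keys.}
Let $G$ be uniform in $\{\pm1\}^{b\times b}$. For fixed sign vectors $u,v$, the number $u^TGv$ is a sum of $b^2$ independent signs. It is odd and takes each value with probability at most $1/b$. Hence
\begin{equation}\label{eq:anti}
\Pr\big[\,|u^TGv|\le b/m\,\big]\le(b/m+1)/b\le2/m .
\end{equation}
By Hoeffding's inequality, $N$ independent uniform keys violate the second condition in \eqref{eq:regular} with probability at most $e^{-2N/m^2}$.

For the first condition, take a $\frac14$-net of the unit sphere in $\R^b$ with at most $9^b$ points. If $\norm G>8\sqrt b$, then some pair of net points satisfies $\phi^TG\psi>4\sqrt b$. This has probability at most $81^be^{-8b}\le e^{-3b}$. So uniform keys are regular with probability $1-o(1/m)$. It therefore suffices to prove Proposition~\ref{prop:lower} without conditioning on regularity.

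The next lemma says that a few labels do not predict a new one. Its proof uses Marton's coupling \cite{Mar86}.

\begin{lemma}\label{lem:info}
Let $G,u,v$ be uniform and independent, and let $Z$ be a function of $G$ with at most $2^k$ values. For every function $\varphi$,
\[
\Pr\big[\varphi(Z,u,v)=\sgn(u^TGv)\big]\le\frac12+\frac2m+\frac{4m^2\sqrt k}{b}.
\]
\end{lemma}

\begin{proof}
List the entries of $G$ as $g_1,\dots,g_{b^2}$, and let $p_j=\Pr[g_j=1\mid Z,g_1,\dots,g_{j-1}]$. Pinsker's inequality and the chain rule for entropy give
\[
2\sum_j\E(p_j-\tfrac12)^2\le I(G;Z)\le k\ln2 .
\]
By Cauchy--Schwarz, $\sum_j\E|p_j-\frac12|\le b\sqrt k$.

Now sample $Z$ first, and take independent uniform numbers $\alpha_j\in[0,1]$. Set $g_j=1$ exactly when $\alpha_j\le p_j$, and $g'_j=1$ exactly when $\alpha_j\le\frac12$. Then $(Z,G)$ has the right law, while the sign matrix $G'$ is uniform and independent of $Z$. With $u,v$ independent of all these,
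\[
\E\big(u^T(G-G')v\big)^2=\E\norm{G-G'}_F^2\le4b\sqrt k .
\]
The signs of $u^TGv$ and $u^TG'v$ can differ only if $|u^TG'v|\le b/m$ or $|u^T(G-G')v|>b/m$. By \eqref{eq:anti} and Markov's inequality, this has probability at most $2/m+4m^2\sqrt k/b$. Finally, $\sgn(u^TG'v)$ is a fair sign independent of $(Z,u,v)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let the predictor make at most $q\le N/(2m)^{17}\le2^{-17t}N$ queries. The \emph{recipe} of a sample is its type together with the uniform choices in its definition. The recipes are independent of $\pi$, the keys and the lock, and they determine all the numbers $|X_{ij}|$. We give the predictor all recipes and all training labels for free. It then needs to query only link rows and key rows. At a cost of $O(1/m)$ in probability, assume that the test point is ordinary, with recipe $(w_0,u,v)$.

\emph{Step 1: the link rows.} Condition on $\pi$, the keys and the recipes. The correct answer is now fixed, and each row query can be answered by reading at most one entry of $\mathbf E$. Replace $\mathbf E$ by an independent lock $\mathbf E^0$ of the all-ones tables, and change nothing else. By Theorem~\ref{thm:lock}(iii), the success probability changes by at most $68\cdot2^{-t}\le68/m$. We work in this new experiment from now on.

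\emph{Step 2: the key rows.} Put $\tilde G_w=G_{\pi(w)}$. These matrices are uniform, mutually independent, and independent of $\pi$. Condition on them, on $\mathbf E^0$, on the recipes and on the predictor's coins. The free information is then fixed, and $\pi$ is still uniform. A key row in the block $(L,w)$ is determined by $\pi^{-1}(w)$. To query a key row in the block $(L,\pi(w_0))$, the predictor must therefore locate $w_0$ in a random permutation with $q$ probes. This happens with probability at most $q/N$. Modify the experiment so that the predictor halts and outputs $+1$ instead of receiving such a row. The success probability changes by at most $q/N\le1/m$.

\emph{Step 3: the ordinary rows.} Now condition instead on $\pi$, $w_0$, the matrices $\tilde G_w$ with $w\ne w_0$, the lock $\mathbf E^0$, the training recipes and the coins. The remaining variables $\tilde G_{w_0},u,v$ are uniform and independent. Let $k$ be the number of ordinary training points in the block $(0,w_0)$, and let $Z$ be the list of their labels. Then $Z$ is a function of $\tilde G_{w_0}$, and the output of the modified experiment is a function of $(Z,u,v)$. The correct answer is $\sgn(u^T\tilde G_{w_0}v)$, so Lemma~\ref{lem:info} applies. Since $\E k\le n/N=2b\rho$, Jensen's inequality bounds the success probability by
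\[
\frac12+\frac2m+4m^2\sqrt{2\rho/b}\le\frac12+\frac2m+\frac{6m^2}\Lambda=\frac12+O(1/m).
\]
Adding the losses from the earlier steps completes the proof.
\end{proof}

\end{document}
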